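\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\lp}{\lambda_{\rm p}}
\newcommand{\ls}{\lambda_{\rm s}}
\newcommand{\len}{\lambda_{\rm e}}
\newcommand{\Qp}{Q_{\rm p}}
\newcommand{\Qs}{Q_{\rm s}}
\newcommand{\Qps}{Q_{\rm ps}}
\newcommand{\Qe}{Q_{\rm e}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Stability Bounds for a Primary User and a Cooperative Energy Harvesting Secondary User}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the network of El Shafie, Khattab, El-Keyi and Nafie, in which an energy harvesting secondary user (SU) relays packets for a primary user (PU) and spends energy on both decoding and transmission. Arrivals are Bernoulli, links are independent erasure channels, sensing is perfect, and the buffers and the battery are infinite. We give a short proof of their inner and outer bounds on the stability region, taken over all choices of the SU's two control probabilities. Both of their energy queue models are covered. The proof uses three drift identities and two linear functions of the queue lengths, namely the time and the energy needed to clear the backlog. It needs neither dummy packets nor independence between the queues. For the model in which energy is spent only on demand, the same argument gives the region in closed form, up to its boundary, and shows that the inner bound is tight.
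\end{abstract}

\section{Introduction}
In a cognitive radio network, a secondary user (SU) transmits in the slots that a primary user (PU) leaves idle. The SU can create more such slots by relaying the primary packets that miss their destination \cite{simeone,sadek}. If the SU lives on harvested energy, relaying competes with its own traffic for the battery, and the data and energy queues all influence one another.

El Shafie {\it et al.} \cite{source} studied this network and gave inner and outer bounds on its stability region. Their derivation estimates five arrival and service rates from above and from below. To do so it passes to hypothetical systems in which empty queues send dummy packets and the joint probabilities of the queue states factor into marginals.

Several neighboring models have been analyzed. With an unlimited energy supply, the stable throughput region of network-level cooperation is known, and it does not depend on the order in which a work-conserving relay serves its queues \cite{rong,ashour}. Pappas {\it et al.} \cite{pappas} determined the region, over all access probabilities, for a harvesting source and relay that use random access. Cognitive relaying with harvesting was treated by the dominant system method \cite{rao} in \cite{amer}, and with a finite battery or relay buffer in \cite{abd}. We know of no other proof of the bounds in \cite{source}.

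Our proof borrows two ideas. The first is to read necessary conditions from time averages and then recover a randomized policy as a ratio of those averages. This is standard in network control \cite{neely}, and Chatzidiamantis {\it et al.} \cite{chatz} applied it to PU--SU cooperation under an average power constraint. The second is to spend energy more slowly than it arrives, so that an infinite battery is empty only finitely often. This is the best-effort scheme of Ozel and Ulukus \cite{ozel}; see also \cite{sharma}. In the present network, however, consumption depends on the data queues, which depend in turn on the battery. We break this circle by subtracting from the battery level the energy owed to the waiting packets. Under the natural load condition, the difference drifts upward in every state.

Under the assumptions of Section~\ref{model}, our contributions are the following.
\begin{itemize}
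\item We prove both bounds of \cite{source}, for both energy queue models, from three drift identities (Theorem~\ref{main}). The only outside tools are Foster's criterion and the strong law for martingales.
\item When energy is spent only on demand, we deduce that the inner bound is the exact envelope of the region, and we give its formula (Corollary~\ref{exact}).
\item We show by example that a rate estimate used in \cite{source} can fail at a fixed, non-optimal decoding probability. The bounds on the region remain true, and our proof does not use that estimate.
\end{itemize}

Section~\ref{model} recalls the model and Section~\ref{stability} contains the proofs. Section~\ref{numerical} gives two examples, and Section~\ref{conc} concludes.

\section{System Model}\label{model}
We use the slotted model of \cite{source}. The PU has a data queue $\Qp$. The SU has a queue $\Qs$ for its own data, a relaying queue $\Qps$, and an energy queue (battery) $\Qe$. All four have infinite capacity. Packets arrive at $\Qp$, $\Qs$ and $\Qe$ as Bernoulli processes with rates $\lp$, $\ls$ and $\len$. Queue lengths are read at the start of a slot, and departures precede arrivals.

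Each link is an erasure channel. Only the four probabilities $p,q,r,s$ of Table~\ref{symbols} matter. Arrivals, link outcomes and the SU's coin tosses are mutually independent, and i.i.d.\ over slots. Sensing and feedback are perfect. We assume that $r$, $s$, $p+q$ and $\len$ are positive. Either $p$ or $q$ may be zero.

The SU has two control probabilities, $f$ and $\beta$, and each slot proceeds as follows.
\begin{itemize}
\item If $\Qp>0$, the PU transmits, and its packet reaches the primary destination with probability $p$.
\item If also $\Qe>0$, the SU tries to decode with probability $f$. Given such an attempt, the packet moves from $\Qp$ to $\Qps$ with probability $q$. This event is disjoint from direct delivery.
\item If $\Qp=0$, $\Qe>0$ and the SU has data, it transmits. It picks $\Qs$ with probability $\beta$ when both of its data queues are nonempty, and the nonempty one otherwise. The packet leaves with probability $s$ if it comes from $\Qs$, and $r$ if it comes from $\Qps$.
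\end{itemize}

In the \emph{coupled model}, each decoding attempt and each secondary transmission uses one energy packet, and nothing else does. In the \emph{${\rm M/D/1}$ model}, a nonempty battery loses one packet in every slot, whether or not the SU acts. The initial state is arbitrary, and may be random if it is bounded. In the ${\rm M/D/1}$ model, where energy cannot accumulate, the battery starts with at most one packet.

\begin{table}[h]
\centering
\caption{Link probabilities and their names in \cite{source}.}\label{symbols}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|l|}
\hline
$p$ & $\overline P_{\rm ps,pd}$ & A primary transmission reaches the primary destination\\\hline
$q$ & $P_{\rm ps,pd}\overline P_{\rm ps,ss}$ & It misses that destination but can be decoded by the SU\\\hline
$r$ & $\overline P_{\rm ss,pd}$ & A relayed packet reaches the primary destination\\\hline
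$s$ & $\overline P_{\rm ss,sd}$ & A secondary packet reaches the secondary destination\\\hline
\end{tabular}
\end{table}

\section{Stability Analysis of the System}\label{stability}
\emph{Definition:} The system is stable if each data queue $Q\in\{\Qp,\Qs,\Qps\}$ satisfies
\begin{equation}\label{def}
\lim_{K\to\infty}\lim_{t\to\infty}\Pr\{Q^t<K\}=1 .
\end{equation}
The stability region is the set of pairs $(\lp,\ls)$ for which some choice of $(f,\beta)$ makes the system stable.

Call $f\in[0,1]$ \emph{admissible} if $p+fq>0$, and for such $f$ put
\begin{equation}\label{loads}
x(f)=\frac{\lp}{p+fq},\qquad y(f)=f\,x(f),\qquad z(f)=\frac{\ls}{s}+\frac{q}{r}\,y(f).
\end{equation}
These are the fractions of slots that primary transmission, decoding and secondary transmission would require with unlimited energy. So $x+z$ is a time load and $y+z$ is an energy load.

For admissible $f$ with $x(f)\le1$, let
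\begin{equation}\label{ab}
a=\min\Big\{\frac{\len}{1-(1-f)x(f)},1\Big\},\qquad b=\min\Big\{\frac{\len}{y(f)},1\Big\}
\end{equation}
in the coupled model, with $\len/0=\infty$. In the ${\rm M/D/1}$ model let $a=b=\len$. Since $y(f)\le 1-(1-f)x(f)\le1$, we always have $\len\le a\le b\le1$. After the entries of \cite[Table II]{source} are substituted, the problems \cite[(24), (25)]{source} that define the outer and inner bounds read
\begin{align}
\max_{f}\ \ & s\,b\,(1-x(f)) &&{\rm s.t.}\ \ x(f)\le1,\quad q\,a f\,x(f)\le r\,b\,(1-x(f)),\label{outer}\\
\max_{f,\beta}\ \ & s\,\beta a\,(1-x(af)) &&{\rm s.t.}\ \ x(af)\le1,\quad q\,b f\,x(af)\le r(1-\beta)\,a\,(1-x(af)).\label{inner}
\end{align}
The main result of \cite{source} says that the points above the outer bound are unstable and the points below the inner bound are stable. In precise form it is the following.

\begin{theorem}\label{main}
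For the system of Section~\ref{model}, under either energy queue model:
\begin{itemize}
\item[(a)] If $(\lp,\ls)$ is in the stability region, then \eqref{outer} has a feasible point with objective at least $\ls$.
\item[(b)] If \eqref{inner} has a feasible point with objective greater than $\ls$, then $(\lp,\ls)$ is in the stability region.
\end{itemize}
\end{theorem}

We treat the coupled model first. The ${\rm M/D/1}$ model is reduced to it in Section~\ref{md1}.

\subsection{Drifts of the queues}
Given the current state, the probabilities that the PU transmits, that the SU tries to decode, and that the SU transmits are
\[
X=\mathbf 1\{\Qp>0\},\qquad Y=fX\,\mathbf 1\{\Qe>0\},\qquad Z=\mathbf 1\{\Qp=0,\ \Qs+\Qps>0,\ \Qe>0\}.
\]
Let $W=\Qs/s+\Qps/r$. A secondary transmission lowers $W$ by one on average, whichever queue it serves. Writing $\Delta$ for the expected change over one slot given the current state, we therefore have, for every $\beta$,
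\begin{equation}\label{drift}
\Delta\Qp=\lp-pX-qY,\qquad \Delta W=\frac{\ls}{s}+\frac qr\,Y-Z,\qquad \Delta\Qe=\len-Y-Z .
\end{equation}

\subsection{Outer bound on the stability region}
\begin{lemma}\label{nec}
If the coupled system is stable, then some admissible $g$ satisfies $x(g)+z(g)\le1$ and $y(g)+z(g)\le\len$.
\end{lemma}
\begin{proof}
A data queue gains at most one packet per slot, so $\E Q^t\le K+(t+O(1))\Pr\{Q^t\ge K\}$, and \eqref{def} gives $\E Q^t/t\to0$. Take expectations in \eqref{drift} and average over the first $n$ slots. Let $n\to\infty$ along a subsequence on which the averages of $\E X,\E Y,\E Z$ converge to $\bar X,\bar Y,\bar Z$. The left sides telescope and $\Qe\ge0$, so
\[
\lp=p\bar X+q\bar Y,\qquad \bar Z=\frac{\ls}{s}+\frac qr\,\bar Y,\qquad \bar Y+\bar Z\le\len .
\]
Also $\bar Y\le\bar X$ and $\bar X+\bar Z\le1$, because these inequalities hold in each slot. If $\lp>0$, then $g=\bar Y/\bar X$ is admissible and its loads \eqref{loads} are $(\bar X,\bar Y,\bar Z)$. If $\lp=0$, then $g=1$ has loads $(0,0,\ls/s)$, which are no larger.
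\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Take $f=g$ in \eqref{outer}. Then $b=1$, since $y(g)\le\len$. As $a\le1$, the inequality $\ls/s+q\,y(g)/r\le1-x(g)$ gives both constraints and shows that the objective is at least $\ls$.
\end{proof}

\subsection{Inner bound on the stability region}
We use two textbook facts.
\begin{itemize}
\item \emph{Foster's criterion} \cite{meyn}. Suppose a countable Markov chain has a state $0$ at which it stays with positive probability. Suppose some function $V\ge0$ has finite drift at $0$ and drift at most $-\epsilon<0$ at all other states. Then the law of the chain converges in total variation to a probability distribution that does not depend on the initial law.
\item \emph{Strong law} \cite{azuma}. A martingale $M^t$ with bounded increments satisfies $M^t/t\to0$ almost surely.
\end{itemize}

\begin{lemma}\label{suf}
If $f$ is admissible, $x(f)+z(f)<1$ and $y(f)+z(f)<\len$, then the coupled system is stable with this $f$ and any $\beta$.
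\end{lemma}
\begin{proof}
Write $x,y,z$ for the loads at $f$, let $\mu=p+fq$, and define
\[
V=W+\Big(1+\frac{fq}{r}\Big)\frac{\Qp}{\mu},\qquad U=W+\Big(1+\frac qr\Big)\frac{f\Qp}{\mu}.
\]
They measure the time and the energy needed to clear the backlog.

First suppose that energy is unlimited. The data queues then form a Markov chain with $Y=fX$, and \eqref{drift} gives $\Delta V=x+z-X-Z$. This equals $x+z-1<0$ unless all the data queues are empty. The empty state persists with probability $(1-\lp)(1-\ls)\ge(1-x)(1-z)>0$. By Foster's criterion, this chain has a limiting distribution $\pi$.

Now consider the actual system. Since $Y\le fX$, we have $f\Delta\Qp\le\mu(y-Y)$, and hence $\Delta U\le y+z-Y-Z$. Thus, in every state,
\begin{equation}\label{key}
\Delta(\Qe-U)\ \ge\ \len-y-z\ >\ 0 .
\end{equation}
Subtracting the accumulated drift from $\Qe-U$ leaves a martingale with bounded increments. By the strong law, $\Qe^t\ge\Qe^t-U^t\to\infty$ almost surely.

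Let $\delta_n$ be the probability that the battery is empty in some slot $t\ge n$, so that $\delta_n\to0$. Start the unlimited-energy chain in slot $n$ from the actual data queue lengths, with the same arrivals, link outcomes and coins. Its law tends to $\pi$, and with probability at least $1-\delta_n$ it agrees with the actual data queues forever. Since $n$ is arbitrary, their law also tends to $\pi$, which gives \eqref{def}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Let $(f,\beta)$ be the given feasible point, and let $x,y,z$ be the loads at $af$. The assumption on the objective is $\ls/s<\beta a(1-x)$. The second constraint and $a\le b$ give $qy/r\le(1-\beta)a(1-x)$. Adding, we get $z<a(1-x)$. Hence $x+z<1$ and, because $x\ge x(f)$,
\[
y+z<a\big(1-(1-f)x\big)\le a\big(1-(1-f)x(f)\big)\le\len .
\]
By Lemma~\ref{suf}, the decoding probability $af$ makes the system stable.
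\end{proof}

\subsection{The ${\rm M/D/1}$ energy queue}\label{md1}
In this model the SU has energy in slot $t\ge1$ exactly when an energy packet arrived in slot $t-1$. That event has probability $\len$ and is independent of the data queues up to slot $t$, so it can be absorbed into the links. From slot $1$ on, the data queues thus evolve as in the coupled model with $(q,r,s,\len)$ replaced by $(\len q,\len r,\len s,1)$, whose battery is never empty.

Apply the coupled case of Theorem~\ref{main} to that system. It has $a=b=1$ and primary load $x(\len f)$, so its inner problem is exactly \eqref{inner} with $a=b=\len$. Its outer problem is \eqref{outer} with $a=b=\len$ and with $x(\len f)$ in place of $x(f)$. Passing to the smaller number $x(f)$ preserves feasibility and does not lower the objective. This completes the proof of Theorem~\ref{main}.\hfill$\square$

\subsection{Tightness of the inner bound}
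Lemmas~\ref{nec} and~\ref{suf} differ only in the strictness of their inequalities, so they also identify the region. With $1/0=\infty$ and $\theta^+=\max\{\theta,0\}$, put
\begin{equation}\label{star}
\kappa=\min\Big\{\frac1p,\ \frac{1+q/r}{p+q}\Big\},\qquad \ls^*=s\Big[\len-\kappa\big(\lp-p(1-\len)\big)^+\Big].
\end{equation}

\begin{corollary}\label{exact}
In the coupled model, $(\lp,\ls)$ lies in the stability region if $\ls<\ls^*$, and outside it if $\ls>\ls^*$. When $\ls^*\ge0$, it is the optimal value of \eqref{inner}.
\end{corollary}
\begin{proof}
For a stable pair, take the loads $x,y,z$ from Lemma~\ref{nec} and let $w=y+z$. Then $\ls/s\le w\le\len$ and $x-y\le1-w$. Since $\lp=(p+q)y+p(x-y)$, the definition of $\kappa$ gives
\[
\ls/s+\kappa\lp\le w+\kappa p(1-w)\le\len+\kappa p(1-\len).
\]
Together with $\ls/s\le\len$, this says $\ls\le\ls^*$.

By Theorem~\ref{main}(b), it remains to find a feasible point of \eqref{inner} with objective $\ls^*$ when $\ls^*\ge0$. If $\lp=0$, take $f=\beta=1$. If $\lp>0$ and either $\kappa=1/p$ or $\lp\le p(1-\len)$, take $f=0$ and $\beta=1$. The objective is then $s\min\{\len,1-\lp/p\}=\ls^*$. In the remaining case, take
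\[
y=\frac{\lp-p(1-\len)}{p+q},\qquad x=y+1-\len,\qquad f=\frac yx .
\]
Then $x(f)=x$, $a=b=1$ and $\ls^*=s(1-x-qy/r)$. Choosing $\beta\in[0,1]$ with $(1-\beta)(1-x)=qy/r$ gives the objective $\ls^*$.
\end{proof}

In each of the three cases the loads at $af$ and at $f$ coincide. These optimal controls therefore themselves stabilize every $\ls<\ls^*$. For $\len=1$ and $r=s>p$, formula \eqref{star} is the known envelope for an unlimited energy supply \cite[Theorem 4]{ashour}.

\section{Numerical Results}\label{numerical}
Both examples concern the coupled model, and neither is needed for the proofs. Table~\ref{values} uses a set of link probabilities from \cite{source}. The outer bound is attained at $f=1$, and the inner bound comes from \eqref{star}. By Corollary~\ref{exact}, the whole gap between them is slack in the outer bound.

\begin{table}[h]
\centering
\caption{Bounds on $\ls$ for $p=0$, $q=0.7$, $r=0.8$, $s=0.9$ and $\len=0.6$.}\label{values}
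\begin{tabular}{|l|c|c|c|c|}
\hline
$\lp$ & $0$ & $0.07$ & $0.14$ & $0.21$\\\hline
Outer bound & $0.9$ & $0.81$ & $0.72$ & $0.63$\\\hline
Inner bound (exact) & $0.54$ & $0.37125$ & $0.2025$ & $0.03375$\\\hline
\end{tabular}
\end{table}

The second example explains why the proof of Theorem~\ref{main}(b) passes from $f$ to $af$. Let $p=0.1$, $q=0$, $r=s=1$, $\lp=0.05$ and $\len=1/4$. The point $(f,\beta)=(1/2,1)$ is feasible for \eqref{inner} with objective $1/6$, which \cite[(22)]{source} gives as a lower bound on the secondary service rate. Yet these controls do not stabilize $\ls=0.15$.

To see this, suppose that the SU always has data, and toss its decoding coin in every slot. The battery is then bounded above by a queue that has the same arrivals and is served only when the coin says to decode. That queue is independent of $\Qp$ and has stationary mean $\len(1-\len)/(f-\len)=3/4$. The PU is idle half of the time, and its idle periods begin at rate $\lp/2$. In an idle period the SU can spend only its initial charge and what it harvests meanwhile. By the ergodic theorem, its transmission rate is almost surely at most
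\[
\frac{\lp}{2}\cdot\frac34+\frac{\len}{2}=0.14375<0.15 .
\]
Hence, from a large enough backlog, there is a positive probability that $\Qs$ never empties and tends to infinity. Such a backlog is reached from the empty state with positive probability, so \eqref{def} fails. The same arrival rates are stabilized by $af=1/6$, as the proof of Theorem~\ref{main}(b) shows.

\section{Conclusions}\label{conc}
We have derived the inner and outer bounds of \cite{source} from the three identities \eqref{drift}. Averaging them gives the outer bound. Two linear combinations of them, one for time and one for energy, give the inner bound, and the ${\rm M/D/1}$ model follows by rescaling the links. In the coupled model the inner bound is the exact envelope \eqref{star}. We have not decided stability on the envelope itself. The argument also relies on an infinite battery, through \eqref{key}, so a finite battery would need a different treatment.

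\end{document}
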